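\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Pure-strategy equilibria of large games without anonymity: saturation, nowhere equivalence, and countable generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study atomless games whose action space is compact metric and has at least two points. Suppose that payoffs are measurable in the player and jointly continuous in her action and the entire mixed-strategy profile, taken with the weak topology. We show that, up to null sets, they depend on the profile only through a countably generated $\sigma$-algebra. All such games have pure-strategy equilibria if and only if the agent space is saturated. For semi-anonymous games with infinitely many actions, the exact condition is relative saturation, which answers a question of Otsuka in the negative. It becomes nowhere equivalence when payoffs are replaced by continuous preferences. These results are cases of a characterization for arbitrary traits. Under Schmeidler's weaker hypothesis that only payoff comparisons are measurable, non-anonymous games obey a third exact condition. Whether all of them have pure-strategy equilibria on $\{0,1\}^{[0,1]}$ is independent of ZFC.
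\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks on which agent spaces a large game must have a pure-strategy equilibrium when players care about who does what. Schmeidler \cite{Schmeidler} lets payoffs depend on the entire strategy profile. On the Lebesgue interval, with finitely many actions, he obtains an equilibrium in mixed strategies and shows that a pure one may fail to exist. He recovers pure equilibria when only the average action matters. Without convexity assumptions, the subsequent theory has kept some such anonymity. Anonymous games with countably many actions have pure equilibria on atomless spaces \cite{KS95}. With uncountably many actions, existence fails on the Lebesgue interval \cite{RSY}, holds on Loeb spaces \cite{KS99}, and is equivalent to saturation \cite{KeislerSun}. When payoffs depend on the joint distribution of actions and traits from a Polish space, existence is characterized by saturation in \cite{KRSY}, and by nowhere equivalence to a countably generated $\sigma$-algebra in \cite{HSS,HeSun,Wu}.

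Otsuka \cite{Otsuka} removes countable generation from the theory of conditional distributions of correspondences. He deduces that games with arbitrary traits and strongly measurable payoffs have pure equilibria if the $\sigma$-algebra $\cT$ of the agent space is nowhere equivalent to the $\sigma$-algebra $\cF$ of characteristics. He leaves open whether this condition is necessary for semi-anonymous games, whose trait space is $(T,\cF)$ itself \cite[Remark~4]{Otsuka}. The condition never holds in the non-anonymous case $\cF=\cT$. Most recently, He, Sun, Wu and Yannelis \cite{HSWY} show that nowhere equivalence, read as ``social anonymity'', is necessary and sufficient for equilibrium existence in large economies with a Polish space of social types.

We show that anonymity is not needed on a saturated space. If payoffs are measurable in the player and continuous in the other variables, then countably many traits suffice to describe the game (Theorem~\ref{the:countable}). This holds even if each player watches a different part of society, and it requires no strong measurability. Hence all non-anonymous games with such payoffs have pure equilibria on a saturated space, and the answer to Otsuka's question is negative.

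Nowhere equivalence turns out to be the exact condition for a larger class, the games given by continuous preferences. In the semi-anonymous setting, the sets of mixed equilibria of games with continuous measurable payoffs are precisely the nonempty closed $G_\delta$ sets. For continuous preferences they are all the nonempty closed sets (Theorem~\ref{the:sets}). Our main result, Theorem~\ref{the:main}, gives conditions for pure-strategy existence in both classes, for each fixed trait function and compact metric action space. They are always sufficient. They are necessary if the action space is infinite, or if it has at least two points and $\cF=\cT$.

Schmeidler's own hypotheses lie between the two classes: payoffs are continuous, but only their comparisons are measurable. For non-anonymous games of this kind, Theorem~\ref{the:Schmeidler} gives an exact condition that is strictly stronger than saturation. Its validity on $\{0,1\}^{[0,1]}$ is independent of ZFC. We also extend the characterization of \cite{HSWY} for exchange economies to arbitrary social types, keeping their other assumptions. On saturated spaces this covers nonconvex utilities that depend on the entire allocation; compare \cite{Anderson}, where preferences are convex.

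Section~\ref{sec:basics} fixes notation and proves two lemmas. The theorems are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:applications}. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Basics}\label{sec:basics}

The agent space $(T,\cT,\lambda)$ is a complete atomless probability space. Every sub-$\sigma$-algebra is taken to contain the null sets, and ``generated'' means generated together with the null sets. We write $\cG^D$ for the trace of $\cG$ on $D$. The action space $(A,d)$ is compact metric, with $d\le1$ and at least two points.

\begin{definition}
$\cT$ is \emph{nowhere equivalent} to a sub-$\sigma$-algebra $\cG$ if $\cT^D\ne\cG^D$ for every nonnull $D\in\cT$. It is \emph{relatively saturated} with respect to $\cF$ if it is nowhere equivalent to every countably generated $\cG\subseteq\cF$. The agent space is \emph{saturated} if this holds for $\cF=\cT$.
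\end{definition}

This notion of relative saturation agrees with the one in \cite{HSS} and \cite[Remark~1]{Otsuka}. Indeed, that definition involves one Polish-valued $\cF$-measurable map at a time, and \cite[Lemma~2]{HSS} applies to the $\sigma$-algebra generated by the map. The \emph{Maharam type} of a nonnull set $D$ is the least cardinality of a family generating $\cT^D$. It is infinite and equals the Hilbert dimension of $L^2(D)$. Saturation means that it is always uncountable.

Let $\cR^\cG$ be the set of $\cG$-measurable transition probabilities from $T$ to $A$, modulo a.e.\ equality. Write
\[
\ip{c}{\rho}:=\int_T\int_A c(t,a)\,\rho(t,da)\,d\lambda(t).
\]
The weak topology on $\cR^\cG$ is generated by these functionals for bounded $c$ that are $\cG$-measurable in $t$ and continuous in $a$ (Carath\'eodory functions). It is compact \cite[Theorem~2.3(a)]{Balder88}. A measurable $f:T\to A$ is identified with $\delta_f\in\cR^\cT$, where $\delta_f(t)=\delta_{f(t)}$.

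Fix $1$-Lipschitz functions $h_k:A\to[-1,1]$, $k\ge1$, with dense linear span in $C(A)$. We call $\one_E(t)h_k(a)$, for $E\in\cG$, a \emph{$\cG$-test function}. These functions separate the points of $\cR^\cG$. The map
\[
J:\cR^\cG\to L^2(T,\cG;\ell^2),\qquad
(J\rho)(t):=\Bigl(2^{-k}\int_A h_k(a)\,\rho(t,da)\Bigr)_{k\ge1},
\]
is affine, injective and continuous into the weak topology. It therefore identifies $\cR^\cG$ with a weakly compact convex subset of a Hilbert space. In particular, $\cR^\cG$ is a closed subspace of $\cR^\cT$, and it is metrizable if $\cG$ is countably generated.

Conditional expectation gives a continuous affine map $P_\cG:\cR^\cT\to\cR^\cG$, which $J$ turns into an orthogonal projection. It satisfies
\begin{equation}\label{eq:projection}
\ip{c}{P_\cG\rho}=\ip{c}{\rho}\quad\text{for all bounded $\cG\otimes\cB(A)$-measurable $c$.}
\end{equation}
Thus $P_\cG\delta_f$ is the regular conditional distribution of $f$ given $\cG$.

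All correspondences $\Phi:T\rightrightarrows A$ have nonempty closed values. We call $\Phi$ \emph{$\cG$-measurable} if its graph is in $\cG\otimes\cB(A)$. Equivalently, it is a $\cG$-measurable map into the compact metric space of nonempty closed subsets of $A$. It then has a pointwise dense sequence of $\cG$-measurable selections \cite[Chapter~III]{CV}, and $\sigma(\Phi)$ is countably generated. Put
\[
\cR^\cG_\Phi:=\{\rho\in\cR^\cG:\ \rho(t,\Phi(t))=1\text{ a.e.}\}.
\]
This is the zero set of $\ip{c}{\cdot}$ for $c(t,a)=d(a,\Phi(t))$. It is nonempty, compact and convex, and \eqref{eq:projection} gives
\begin{equation}\label{eq:support}
\rho\in\cR^\cT_\Phi\iff P_\cG\rho\in\cR^\cG_\Phi .
\end{equation}

We use the Eberlein--\v Smulian theorem in the following form \cite{Floret}. If $K$ is a weakly compact subset of a Banach space, then every point in the weak closure of a set $Z\subseteq K$ is the weak limit of a sequence in $Z$. In particular, sequentially closed subsets of $K$ are closed. The first lemma combines this with the classical argument on dependence on countably many coordinates; see \cite{Engelking}.

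\begin{lemma}\label{lem:factor}
Let $K$ be a weakly compact subset of a Banach space, with the weak topology, and let $(\ell_i)_{i\in I}$ be continuous real functions separating its points. Let $\Theta$ be a sequentially continuous map from $K$ to a metric space. Then $\Theta$ is continuous, and there is a countable $I_0\subseteq I$ such that $\Theta(x)=\Theta(x')$ whenever $\ell_i(x)=\ell_i(x')$ for all $i\in I_0$.
\end{lemma}

\begin{proof}
Preimages of closed sets are sequentially closed, hence closed. For each $n$, the pairs $(x,x')$ whose images are at distance at least $1/n$ therefore form a compact set. This set is covered by the open sets $\{(x,x'):\ell_i(x)\ne\ell_i(x')\}$. Choose a finite subcover for each $n$, and let $I_0$ consist of the indices used.
\end{proof}

The second lemma collects two known purification principles. The case of countable $A$ is a conditional Lyapunov theorem in the manner of \cite{DE}, which we prove by the extreme-point method of \cite{Lindenstrauss}.

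\begin{lemma}\label{lem:purify}
Let $\cT$ be nowhere equivalent to $\cG$, let $\Psi:T\rightrightarrows A$ be $\cT$-measurable, and let $\rho\in\cR^\cT_\Psi$. If $A$ is countable or $\Psi$ is $\cG$-measurable, then $P_\cG\delta_f=P_\cG\rho$ for some $\cT$-measurable selection $f$ of $\Psi$.
\end{lemma}

\begin{proof}
Suppose that $A$ is uncountable, so that $\Psi$ is $\cG$-measurable. Under nowhere equivalence, every element of $\cR^\cG$ has the form $P_\cG\delta_f$; see \cite[Lemma~4.4(iii)]{HK} and \cite[Theorem~3, B5]{Otsuka}. Apply this to $P_\cG\rho$ and use \eqref{eq:support}.

Suppose that $A$ is countable. Let $\nu$ be an extreme point of the compact convex set $L=\{\nu\in\cR^\cT_\Psi:P_\cG\nu=P_\cG\rho\}$. If $\nu$ is not of the form $\delta_f$, there are $a\ne b$, $\varepsilon>0$ and a nonnull set $D$ on which both $\nu(t,\{a\})$ and $\nu(t,\{b\})$ are at least $\varepsilon$. Choose $D_0\in\cT^D\setminus\cG^D$ and put
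\[
g:=\one_{D_0}\,\lambda(D\mid\cG)-\one_D\,\lambda(D_0\mid\cG).
\]
Then $|g|\le\one_D$ and $\mathbb E[g\mid\cG]=0$. Moreover $g\ne0$. Otherwise, since $\lambda(D\mid\cG)>0$ a.e.\ on $D$, the set $D_0$ would equal $D\cap\{\lambda(D_0\mid\cG)>0\}$ up to a null set. Hence $\nu\pm\varepsilon g(\delta_a-\delta_b)$ are distinct elements of $L$, a contradiction.
\end{proof}

\section{Pure-strategy equilibria of large games}\label{sec:main}

Fix $\sigma$-algebras $\cS\subseteq\cF\subseteq\cT$. The characteristics of the players are $\cF$-measurable, and $\cS$ is generated by a trait function $\alpha$ with values in an arbitrary measurable space $S$. Let $\Phi:T\rightrightarrows A$ be an $\cF$-measurable correspondence of feasible actions. The \emph{summary} of a profile $\rho\in\cR^\cT_\Phi$ is $P_\cS\rho$. It carries the same information as the joint distribution of traits and actions. The summaries form the compact set
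\[
\Sigma_\Phi:=P_\cS(\cR^\cT_\Phi),
\]
which equals $\cR^\cS$ if $\Phi\equiv A$. The setting is \emph{semi-anonymous} if $\cS=\cF$, and \emph{non-anonymous} if $\cS=\cF=\cT$.

\begin{definition}
\begin{enumerate}[label=(\roman*)]
\item A \emph{preference game} consists of such a $\Phi$ and complete preorders $\succeq_{t,\mu}$ on $A$, for $t\in T$ and $\mu\in\Sigma_\Phi$. For each $t$, the set $\{(a,b,\mu):a\succeq_{t,\mu}b\}$ must be closed. For each $\mu$, the set $\{(t,a,b):a\succeq_{t,\mu}b\}$ must belong to $\cF\otimes\cB(A\times A)$.
\item A preference game is a \emph{Schmeidler game} if each $\succeq_{t,\mu}$ is represented by a function $u(t,\cdot,\mu)$, where $u(t,\cdot,\cdot)$ is continuous on $A\times\Sigma_\Phi$ for every $t$.
\item A Schmeidler game is a \emph{payoff game} if, in addition, $u(\cdot,a,\mu)$ is $\cF$-measurable for every $(a,\mu)$.
\end{enumerate}
\end{definition}

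Every $u$ with the continuity in (ii) and the measurability in (iii) defines a payoff game. In particular, the games of \cite{Otsuka}, which are given by strongly $\cF$-measurable maps $T\to C_b(A\times\mathcal M(S\times A))$, are payoff games with $\Phi\equiv A$. For finite $A$ and $\Phi\equiv A$, non-anonymous Schmeidler games are those of \cite[Theorem~1]{Schmeidler}, placed on a general agent space.

Let $B(t,\mu)$ be the set of $\succeq_{t,\mu}$-greatest elements of $\Phi(t)$. It is nonempty and compact, and $B(t,\cdot)$ has a closed graph. Comparison with a dense sequence of selections of $\Phi$ shows that $B(\cdot,\mu)$ is $\cF$-measurable. A profile $\rho$ is a \emph{mixed equilibrium} if $\rho\in\cR^\cT_{B(\cdot,P_\cS\rho)}$. A $\cT$-measurable $f$ is a \emph{pure equilibrium} if $\delta_f$ is a mixed equilibrium. An \emph{equilibrium summary} is the summary of a mixed equilibrium.

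Mixed equilibria are obtained by the usual fixed-point argument \cite{Schmeidler,Balder02}. We give it because $\cR^\cT$ need not be metrizable.

\begin{lemma}\label{lem:mixed}
The equilibrium summaries of a preference game form a nonempty closed set.
\end{lemma}

\begin{proof}
The correspondence $\rho\mapsto\cR^\cT_{B(\cdot,P_\cS\rho)}$ on $\cR^\cT_\Phi$ has nonempty convex values. Let $(\rho_n,\nu_n)\to(\rho,\nu)$ be a convergent sequence in its graph. The Carath\'eodory functions
\[
c_N(t,a):=\inf_{n\ge N}d\bigl(a,B(t,P_\cS\rho_n)\bigr)
\]
satisfy $\ip{c_N}{\nu_n}=0$ for $n\ge N$, so $\ip{c_N}{\nu}=0$. If $c_N(t,a)=0$ for all $N$, then $a\in B(t,P_\cS\rho)$, because $B(t,\cdot)$ has a closed graph. Hence $(\rho,\nu)$ is in the graph. The graph is thus sequentially closed, and therefore closed. By the Kakutani--Fan--Glicksberg theorem, the fixed points form a nonempty compact set. So does their image under $P_\cS$.
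\end{proof}

Our first theorem shows that, for payoff games, countable generation is a conclusion and need not be assumed.

\begin{theorem}\label{the:countable}
For every payoff game there is a countably generated $\cS_0\subseteq\cS$ such that, for all $\mu,\mu'\in\Sigma_\Phi$,
\[
P_{\cS_0}\mu=P_{\cS_0}\mu'\quad\Longrightarrow\quad u(t,\cdot,\mu)=u(t,\cdot,\mu')\ \text{ for a.e. }t.
\]
If $\Phi\equiv A$, the payoffs $u(t,a,P_{\cS_0}\mu)$ define a strongly $\cF$-measurable map $T\to C(A\times\cR^\cS)$ and have the same equilibria as $u$.
\end{theorem}

\begin{proof}
Let $Y$ be the space of classes of measurable maps $T\to C(A)$, metrized by convergence in measure. Let $\Theta(\mu)\in Y$ be the class of $t\mapsto u(t,\cdot,\mu)$. If a sequence $\mu_n$ converges to $\mu$, then $u(t,\cdot,\mu_n)\to u(t,\cdot,\mu)$ uniformly on $A$ for every $t$. Hence $\Theta$ is sequentially continuous. Apply Lemma~\ref{lem:factor} to $K=\Sigma_\Phi$ and the $\cS$-test functions. Let $\cS_0$ be generated by the sets occurring in the resulting countable family. This proves the first claim.

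If $\Phi\equiv A$, taking $\mu'=P_{\cS_0}\mu$ shows that the two games have the same equilibria. Strong measurability holds because $A\times\cR^{\cS_0}$ is compact metrizable, so that $C(A\times\cR^{\cS_0})$ is separable and evaluations generate its Borel $\sigma$-algebra.
\end{proof}

\begin{remark}
The null set must be allowed to depend on $\mu$ and $\mu'$. Let $T$ be a hyperfinite Loeb counting space and $W$ an internal Hadamard matrix indexed by $T$. Take $A=\{-1,1\}$, $\cS=\cT$ and
\[
u(t,a,\rho)=a\int_T\int_A W(t,t')\,b\,\rho(t',db)\,d\lambda(t').
\]
By Bessel's inequality, $u(\cdot,a,\rho)$ vanishes off a countable set, so this is a payoff game. The rows of $W$ are orthonormal, so no countably generated $\sigma$-algebra determines the payoff functions of uncountably many players. Theorem~\ref{the:countable} is akin to the fact that scalarly measurable maps into weakly compactly generated spaces are scalarly equivalent to strongly measurable ones \cite{Edgar}.
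\end{remark}

The next theorem describes exactly how the equilibria of payoff games and preference games differ.

\begin{theorem}\label{the:sets}
Let $\cS=\cF$, fix $\Phi$, and let $C\subseteq\Sigma_\Phi=\cR^\cF_\Phi$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $C$ is the set of equilibrium summaries of a payoff game if and only if it is a nonempty closed $G_\delta$ set.
\item $C$ is the set of equilibrium summaries of a preference game if and only if it is nonempty and closed.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof-sets}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{the:main}
Fix $\cS\subseteq\cF\subseteq\cT$ and $A$. Consider either all payoff games or all preference games, with arbitrary $\cF$-measurable $\Phi$. Let $\mathfrak G$ be the family of $\sigma$-algebras in the corresponding entry below, where $\cG_0$ ranges over countably generated $\sigma$-algebras.
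\[
\begin{array}{l|c|c}
 & A\text{ countable} & A\text{ uncountable}\\ \hline
\text{payoff games} & \{\cG_0:\cG_0\subseteq\cS\} & \{\cG_0:\cG_0\subseteq\cF\}\\
\text{preference games} & \{\cS\} & \{\cS\vee\cG_0:\cG_0\subseteq\cF\}
\end{array}
\]
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\cT$ is nowhere equivalent to every member of $\mathfrak G$, then every game of the class has a pure equilibrium.
\item The converse holds if $A$ is infinite or $\cF=\cT$. For payoff games, it holds even if only the strongly measurable games of \cite{Otsuka}, with $\Phi\equiv A$, are considered.
\end{enumerate}
\end{theorem}

\begin{proof}
See Sections~\ref{sec:proof-suff} and~\ref{sec:proof-nec}.
\end{proof}

\begin{remark}
The first row contains the known conditions. For countable $A$ and trivial $\cS$, it asks only for atomlessness \cite{Schmeidler,KS95}. For finite $A$, countably generated $\cS$ and $\cF=\cT$, it is the condition of \cite{Wu}. For uncountable $A$, it is saturation if $\cF=\cT$ \cite{KeislerSun,KRSY}, and nowhere equivalence to $\cF$ if $\cF$ is countably generated \cite{HSS,HeSun}.
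\end{remark}

\begin{remark}
The hypothesis in (ii) cannot be omitted. Let $T=[0,1]\times(\{*\}\cup[0,1])$, where the second factor gives mass $1/2$ to $*$ and spreads the rest uniformly. Let $\cS=\cF$ be generated by the first coordinate, and let $|A|=2$. Every element of $\cR^\cF$ has the form $P_\cF\delta_f$, so every game has a pure equilibrium. Yet $\cT$ and $\cF$ agree on $[0,1]\times\{*\}$. Note also that, for preference games with $\cS\ne\cF$, our proof of (ii) uses player-dependent action sets unless $A$ is countably infinite.
\end{remark}

For the intermediate class, the way null sets cover $T$ matters as well. A family $(D_\xi)_{\xi\in I}$ of subsets of $T$ is \emph{point-countable} if each $t$ lies in $D_\xi$ for at most countably many $\xi$.

\begin{theorem}\label{the:Schmeidler}
Let $\cS=\cF=\cT$ and $\Phi\equiv A$. Then the following statements are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
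\item Every Schmeidler game has a pure equilibrium.
\item If $(D_\xi)_{\xi\in I}$ is a point-countable family of nonnull measurable sets, then every nonnull measurable set has Maharam type greater than $|I|$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof-Schmeidler}.
\end{proof}

\section{Applications to games and economies without anonymity}\label{sec:applications}

We begin with the question in \cite[Remark~4]{Otsuka}.

\begin{corollary}\label{cor:semi}
Let $\cS=\cF$ and $\Phi\equiv A$. Assume that $A$ is infinite or $\cF=\cT$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every payoff game has a pure equilibrium if and only if $\cT$ is relatively saturated with respect to $\cF$. The same holds for the strongly measurable games of \cite[Corollary~7]{Otsuka}.
\item Every preference game has a pure equilibrium if and only if $\cT$ is nowhere equivalent to $\cF$.
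\end{enumerate}
\end{corollary}

\begin{proof}
Everything follows from Theorem~\ref{the:main}, except that necessity in (ii) must be shown with $\Phi\equiv A$. Suppose that nowhere equivalence fails. Then some $\mu_0\in\cR^\cF$ is not of the form $P_\cF\delta_f$. This is clear if $\cF=\cT$, and it follows from \cite[Theorem~3]{Otsuka} or Lemma~\ref{lem:uniform} below if $A$ is infinite. Apply Theorem~\ref{the:sets}(ii) to $C=\{\mu_0\}$.
\end{proof}

Setting $\cF=\cT$ removes anonymity altogether.

\begin{corollary}\label{cor:non}
Let $\Phi\equiv A$. Every non-anonymous payoff game has a pure equilibrium if and only if the agent space is saturated. On every atomless agent space, some non-anonymous preference game has no pure equilibrium.
\end{corollary}

Since $\cT$ is never nowhere equivalent to itself, every saturated space refutes the converse of \cite[Corollary~7]{Otsuka}.

Next, give $\{0,1\}^\kappa$ the completed fair-coin product measure. For infinite $\kappa$, all its nonnull sets have Maharam type $\kappa$. Let $\mathfrak c$ denote the cardinality of the continuum.

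\begin{corollary}\label{cor:ZFC}
Consider the statement that every non-anonymous Schmeidler game with $\Phi\equiv A$ has a pure equilibrium.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item It is false on some saturated space.
\item It is true on $\{0,1\}^\kappa$ for every $\kappa>\mathfrak c$.
\item On $\{0,1\}^{\mathfrak c}$, it is false under the continuum hypothesis and true under Martin's axiom $\mathrm{MA}(\aleph_1)$. It is therefore independent of ZFC, provided that ZFC is consistent.
\end{enumerate}
\end{corollary}

\begin{proof}
We check condition (ii) of Theorem~\ref{the:Schmeidler}.

(i) Give $\omega_1$ the countable--cocountable probability measure, and take its completed product with $\{0,1\}^{\omega_1}$. All nonnull sets have Maharam type $\aleph_1$. The conull sets $[\xi,\omega_1)\times\{0,1\}^{\omega_1}$, $\xi<\omega_1$, form a point-countable family.

(ii) Take $\mathfrak c^+$ nonnull sets. Each contains a set $\{x:x|_{N_\xi}=y_\xi\}$ with $N_\xi\subseteq\kappa$ countable. By the $\Delta$-system lemma \cite[Chapter~II]{Kunen}, $\mathfrak c^+$ of the $N_\xi$ have the same pairwise intersection $N$. Among these, $\mathfrak c^+$ have the same $y_\xi|_N$. The corresponding sets have a common point. So a point-countable family of nonnull sets has at most $\mathfrak c$ members.

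(iii) Under the continuum hypothesis, list the fibers of the projection onto $\{0,1\}^{\mathbb N}$ as $Z_\eta$, $\eta<\omega_1$. The conull sets $T\setminus\bigcup_{\eta<\xi}Z_\eta$, $\xi<\omega_1$, form a point-countable family of size $\mathfrak c$.

Under $\mathrm{MA}(\aleph_1)$, any $\aleph_1$ nonzero elements of a Boolean algebra with the countable chain condition include uncountably many with the finite intersection property \cite[Chapter~II]{Kunen}. Given $\aleph_1$ nonnull sets, choose a compact nonnull subset of each and apply this fact in the measure algebra. By compactness, uncountably many of the sets have a common point. So every point-countable family of nonnull sets is countable.
\end{proof}

Set-theoretic hypotheses have appeared before in the study of economies with nonseparable commodity spaces \cite{TY}. Here two actions suffice.

Finally, we take the exchange economies of \cite[Section~3]{HSWY} and allow an arbitrary $\sigma$-algebra $\cS\subseteq\cT$ of social types. Fix a number $l\ge2$ of goods, and give $L^1(\cS;\mathbb R^l_+)$ the weak topology. An \emph{$\cS$-economy} consists of an integrable endowment $e:T\to\mathbb R^l_+$ with $\int e\,d\lambda\gg0$ and utilities $u(t,x,\gamma)$, for $x\in\mathbb R^l_+$ and $\gamma\in L^1(\cS;\mathbb R^l_+)$, such that:
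\begin{enumerate}[label=(E\arabic*)]
\item $u$ is $\cT$-measurable in $t$, jointly continuous in $(x,\gamma)$, and strictly monotone in $x$;
\item for every norm-bounded sequence $(\gamma_n)$, the distributions of $t\mapsto u(t,\cdot,\gamma_n)$ are uniformly tight on the space of strictly monotone continuous functions with the compact-open topology.
\end{enumerate}
An equilibrium is a price $p\in\mathbb R^l_+\setminus\{0\}$ and an integrable $f:T\to\mathbb R^l_+$ with $\int f\,d\lambda=\int e\,d\lambda$, such that $f(t)$ maximizes $u(t,\cdot,\mathbb E[f\mid\cS])$ on $\{x\in\mathbb R^l_+:p\cdot x\le p\cdot e(t)\}$ for a.e.\ $t$.

Suppose that $\cS$ is generated by a map into a Polish space, that is, $\cS$ is countably generated. Then \cite[Theorem~1]{HSWY} states that every $\cS$-economy has an equilibrium if and only if $\cT$ is nowhere equivalent to $\cS$. We use that result only in the next corollary.

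\begin{corollary}
For arbitrary $\cS$, every $\cS$-economy has an equilibrium if and only if $\cT$ is relatively saturated with respect to $\cS$. In particular, every $\cT$-economy has an equilibrium if and only if the agent space is saturated.
\end{corollary}

\begin{proof}
Given an $\cS$-economy, let $\Theta(\gamma)$ be the class of $t\mapsto u(t,\cdot,\gamma)\in C(\mathbb R^l_+)$. As in Theorem~\ref{the:countable}, $\Theta$ is sequentially continuous for convergence in measure. Apply Lemma~\ref{lem:factor} to each weakly compact set $L^1(\cS;[0,n]^l)$, with the functionals $\int_E\gamma_i\,d\lambda$, $E\in\cS$. This gives a countably generated $\cS_0\subseteq\cS$ with $\Theta(\gamma)=\Theta(\mathbb E[\gamma\mid\cS_0])$ for all bounded $\gamma$. Truncation and sequential continuity extend the identity to all $\gamma$. Restricting $u$ to $L^1(\cS_0;\mathbb R^l_+)$ therefore gives an $\cS_0$-economy with the same equilibria. Under relative saturation it has one.

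Conversely, suppose that $\cT$ is not nowhere equivalent to some countably generated $\cS_0\subseteq\cS$. Take an $\cS_0$-economy without equilibrium. Conditional expectation is weakly continuous and does not increase the norm. Hence $u(t,x,\mathbb E[\gamma\mid\cS_0])$ defines an $\cS$-economy without equilibrium.
\end{proof}

\section{Proofs of Theorems~\ref{the:sets}, \ref{the:main} and~\ref{the:Schmeidler}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{the:sets}}\label{sec:proof-sets}

Since $\cS=\cF$, \eqref{eq:support} shows that $\mu\in\cR^\cF_\Phi$ is an equilibrium summary if and only if $\mu\in\cR^\cF_{B(\cdot,\mu)}$.

\begin{proof}[Proof of (i)]
For a payoff game, put
\[
r_\mu(t,a):=\min\Bigl\{1,\ \Bigl(\max_{b\in\Phi(t)}u(t,b,\mu)-u(t,a,\mu)\Bigr)^+\Bigr\}.
\]
If $\mu_n\to\mu$, then $\sup_a|r_{\mu_n}(t,a)-r_\mu(t,a)|\to0$ for every $t$. By dominated convergence, $\mu\mapsto\ip{r_\mu}{\mu}$ is sequentially continuous, and hence continuous. The equilibrium summaries form its zero set, which is a closed $G_\delta$. It is nonempty by Lemma~\ref{lem:mixed}.

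Conversely, a closed $G_\delta$ set $C$ is the zero set of a continuous $\varphi:\cR^\cF_\Phi\to[0,1]$. By Lemma~\ref{lem:factor}, there are $\cF$-test functions $c_j$, $j\ge1$, such that the numbers $\ip{c_j}{\mu}$ determine $\varphi(\mu)$. Pick $\mu_0\in C$ and define
\[
u(t,a,\mu):=\varphi(\mu)\sum_{j\ge1}2^{-j}c_j(t,a)\,\ip{c_j}{\mu_0-\mu}.
\]
This is a payoff game. All players are indifferent on $C$, so each point of $C$ is an equilibrium summary. If $\mu$ is an equilibrium summary, then switching to $\mu_0$ is unprofitable for a.e.\ player, and so
\[
0\ge\ip{u(\cdot,\cdot,\mu)}{\mu_0-\mu}=\varphi(\mu)\sum_{j\ge1}2^{-j}\ip{c_j}{\mu_0-\mu}^2 .
\]
Either $\varphi(\mu)=0$, or the sum vanishes and $\varphi(\mu)=\varphi(\mu_0)=0$. Thus $\mu\in C$.
\end{proof}

For (ii) we need a game with a prescribed unique equilibrium summary $\mu_0$, although $\{\mu_0\}$ need not be a $G_\delta$. We construct a ray of pure profiles converging to $\mu_0$, and push every other summary to a point further along the ray. The use of a ray to avoid fixed points goes back to Klee \cite{Klee}. It works here because a pure profile has weak neighborhoods that are small in mean distance.

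\begin{lemma}\label{lem:ray}
Let $(T,\cF,\lambda)$ be atomless and $\mu_0\in\cR^\cF_\Phi$. There are $\cF$-measurable selections $g_s$ of $\Phi$ for $s\ge0$, a function $w:T\times A\times[0,\infty)\to[-1,0]$, and a continuous function $\tau:\cR^\cF_\Phi\setminus\{\mu_0\}\to[0,\infty)$ such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\lambda\{g_s\ne g_{s'}\}\le|s-s'|$;
\item $w$ is $\cF$-measurable in $t$ and continuous in $(a,s)$, and for each $s$ the only maximizer of $w(t,\cdot,s)$ is $g_s(t)$, for a.e.\ $t$;
\item $\tau(\delta_{g_s})>s$ whenever $\delta_{g_s}\ne\mu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c=(c_1,\dots,c_m)$ be a vector of bounded $\cF$-measurable Carath\'eodory functions. For a.e.\ $t$, the vector $\int c(t,a)\,\mu_0(t,da)$ lies in the convex hull of $c(t,\Phi(t))$. By Lyapunov's theorem for correspondences \cite[Theorem~IV.17]{CV} and measurable selection, some $\cF$-measurable selection $f$ of $\Phi$ has $\ip{c_i}{\delta_f}=\ip{c_i}{\mu_0}$ for all $i$. So $\mu_0$ is in the closure of the $\cF$-measurable selections. By the Eberlein--\v Smulian theorem, there is a \emph{sequence} $f_0,f_1,\dots$ of them with $\delta_{f_n}\to\mu_0$.

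Take an $\cF$-measurable, uniformly distributed $U:T\to(0,1)$ and set
\[
g_s(t):=f_{\lfloor s+U(t)\rfloor}(t),\qquad
w(t,a,s):=-\bigl|\sin\bigl(\pi(s+U(t))\bigr)\bigr|\;d\bigl(a,g_s(t)\bigr).
\]
Property (i) is immediate. The map $s\mapsto g_s(t)$ can jump only where the sine vanishes, and for fixed $s$ the sine vanishes only for a null set of $t$. This gives (ii).

We claim that $\delta_{g_s}\to\mu_0$ as $s\to\infty$. For fixed $\theta\in[0,1]$, the function $g_{n+\theta}$ equals $f_n$ on $\{U<1-\theta\}$ and $f_{n+1}$ elsewhere. Hence $\ip{c}{\delta_{g_{n+\theta}}}\to\ip{c}{\mu_0}$ for each bounded Carath\'eodory $c$. By (i), these functions of $\theta$ have a common Lipschitz constant. The convergence is therefore uniform in $\theta$, which proves the claim.

Define
\[
\Delta(\mu,s):=\int_T\int_A d\bigl(a,g_s(t)\bigr)\,\mu(t,da)\,d\lambda(t),\qquad
\Delta_n(\mu):=\min_{n\le s\le n+1}\Delta(\mu,s).
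\]
The function $\Delta$ is continuous in $\mu$ and $1$-Lipschitz in $s$, so each $\Delta_n$ is continuous. For $\mu\ne\mu_0$, put
\[
\tau(\mu):=\sum_{n\ge0}(n+1)\bigl(1-(n+1)\Delta_n(\mu)\bigr)^+ .
\]
This sum is locally finite off $\mu_0$. To see this, let $\mu\ne\mu_0$. Choose a test function $c$ and $\eta>0$ such that $\mu$ belongs to the open set
\[
V:=\{\mu':|\ip{c}{\mu'-\mu_0}|>2\eta\}.
\]
For all large $s$ we have $|\ip{c}{\delta_{g_s}-\mu_0}|<\eta$. As $c$ is $1$-Lipschitz in $a$, for these $s$ and all $\mu'\in V$,
\[
\Delta(\mu',s)\ge|\ip{c}{\mu'-\delta_{g_s}}|>\eta .
\]
Hence all but finitely many terms vanish on $V$, and $\tau$ is finite and continuous. Finally, if $n=\lfloor s\rfloor$ and $\delta_{g_s}\ne\mu_0$, then $\Delta_n(\delta_{g_s})=0$. So $\tau(\delta_{g_s})\ge n+1>s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:sets}(ii)]
Necessity is Lemma~\ref{lem:mixed}. Let $C$ be nonempty and closed, and pick $\mu_0\in C$. We first construct a game whose only equilibrium summary is $\mu_0$.

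Suppose that $\cF$ is atomless. For $\mu\ne\mu_0$, let $w(t,\cdot,\tau(\mu))$ represent $\succeq_{t,\mu}$. At $\mu_0$, let every player be indifferent among all actions. For each $t$, the set of $(a,b,\mu)$ with $b\succ_{t,\mu}a$ is an open subset of the open set $A\times A\times(\cR^\cF_\Phi\setminus\{\mu_0\})$. So we have a preference game, and $\mu_0$ is an equilibrium summary. Any other equilibrium summary $\mu$ would equal $\delta_{g_s}$ with $s=\tau(\mu)$, by Lemma~\ref{lem:ray}(ii). This contradicts Lemma~\ref{lem:ray}(iii).

In general, split $T$ into sets $T_1,T_2\in\cF$ on which $\cF$ is atomless and purely atomic, respectively; a null part is ignored. On $T_1$, with normalized measure, use the game just constructed for the target $\mu_0|_{T_1}$. On $T_2$ the space of summaries is metrizable, so part (i) gives a game whose only equilibrium summary is $\mu_0|_{T_2}$. Let the players in $T_i$ respond only to $\mu|_{T_i}$. The combined game has $\mu_0$ as its only equilibrium summary.

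Now make every player indifferent at every $\mu\in C$. This adds the closed set $A\times A\times C$ to each preference graph and changes nothing outside $C$. The new game has exactly $C$ as its set of equilibrium summaries.
\end{proof}

\subsection{Proof of the sufficiency part of Theorem~\ref{the:main}}\label{sec:proof-suff}

Let $\rho$ be a mixed equilibrium, and put $\Psi:=B(\cdot,P_\cS\rho)$. For a payoff game, take $\cS_0$ from Theorem~\ref{the:countable}. For a preference game, take $\cS_0=\cS$. Let $\cG=\cS_0$ if $A$ is countable, and $\cG=\cS_0\vee\sigma(\Psi)$ otherwise. In all four cases $\cG\in\mathfrak G$.

Lemma~\ref{lem:purify} gives a selection $f$ of $\Psi$ with $P_\cG\delta_f=P_\cG\rho$. In particular, $P_{\cS_0}\delta_f=P_{\cS_0}\rho$. By the choice of $\cS_0$, we have $B(t,P_\cS\delta_f)=\Psi(t)$ for a.e.\ $t$. Hence $f$ is a pure equilibrium. \qed

\subsection{Proof of the necessity part of Theorem~\ref{the:main}}\label{sec:proof-nec}

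\begin{lemma}\label{lem:uniform}
Suppose that $\cT^D=\cG^D$ for a nonnull set $D$. Then there is an integer $m$ with the following property. If $b_1,\dots,b_m:T\to A$ are $\cG$-measurable and take distinct values at every $t$, then $\frac1m\sum_i\delta_{b_i}$ is not of the form $P_\cG\delta_f$.
\end{lemma}

\begin{proof}
The function $p:=\lambda(D\mid\cG)$ is positive a.e.\ on $D$. Choose $m$ so that $D\cap\{p>1/m\}$ is nonnull. Suppose that $P_\cG\delta_f=\frac1m\sum_i\delta_{b_i}$. By \eqref{eq:projection}, $\lambda(\{f=b_i\}\mid\cG)=1/m$, so the sets $\{f=b_i\}$ cover almost all of $T$. Choose $E_i\in\cG$ with $E_i\cap D=\{f=b_i\}\cap D$. Then
\[
p\,\one_{E_i}=\lambda(E_i\cap D\mid\cG)\le1/m .
\]
The $E_i$ cover almost all of $D$, so $p\le1/m$ a.e.\ on $D$, a contradiction.
\end{proof}

Suppose that $\cT^D=\cG^D$ for some $\cG\in\mathfrak G$ and some nonnull $D$. We construct $\sigma$-algebras $\cS_0\subseteq\cS$ and $\cH$ with $\cS_0\subseteq\cH\subseteq\cF$, an $\cH$-measurable $\Psi:T\rightrightarrows A$, and $\rho_0\in\cR^\cH_\Psi$ such that:
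\begin{enumerate}[label=(\alph*)]
\item $\cS_0$ is countably generated in the case of payoff games, and $\cS_0=\cS$ in the case of preference games;
\item $P_{\cS_0}$ is injective on $\cR^\cH_\Psi$;
\item $\rho_0$ is not of the form $P_\cH\delta_f$.
\end{enumerate}
Let $m$ be as in Lemma~\ref{lem:uniform}.

\medskip\noindent\emph{Case 1: $A$ is countably infinite.} Take $\cS_0=\cH=\cG$ and $\Psi\equiv A$. Let $\rho_0$ be uniform on $m$ fixed actions. Properties (a) and (b) are clear, and (c) is Lemma~\ref{lem:uniform}.

\medskip\noindent\emph{Case 2: $A$ is uncountable.} Let $\mathbb K=\{0,1\}^{\mathbb N}$. We can write $\cG=\cS_0\vee\sigma(\theta)$ with $\theta:T\to\mathbb K$, where $\cS_0$ is trivial for payoff games and equals $\cS$ for preference games. The space $A$ contains a homeomorphic copy of $\mathbb K\times\{1,\dots,m\}$. Put $b_i(t)=(\theta(t),i)$ and
\[
\cH=\cG,\qquad\Psi(t)=\{b_1(t),\dots,b_m(t)\},\qquad\rho_0=\frac1m\sum_i\delta_{b_i}.
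\]
Lemma~\ref{lem:uniform} gives (c). For $\rho\in\cR^\cH_\Psi$, $E\in\cS_0$ and Borel $Z\subseteq\mathbb K$,
\[
\int_E(P_{\cS_0}\rho)(t,Z\times\{i\})\,d\lambda=\int_{E\cap\theta^{-1}(Z)}\rho(t,\{b_i(t)\})\,d\lambda .
\]
The sets $E\cap\theta^{-1}(Z)$ form a $\pi$-system generating $\cH$. So $P_{\cS_0}\rho$ determines $\rho$, which is (b).

\medskip\noindent\emph{Case 3: $A$ is finite and $\cF=\cT$.} Take $\cS_0=\cG$, $\cH=\cT$ and actions $a\ne b$. Let $\Psi=\{a,b\}$ on $D$ and $\Psi=\{a\}$ elsewhere. Let $\rho_0(t)$ be uniform on $\Psi(t)$, so that (c) holds. If $\rho\in\cR^\cT_\Psi$, then $\rho(\cdot,\{b\})=\one_Dq$ for a bounded $\cG$-measurable $q$. Hence $(P_\cG\rho)(\cdot,\{b\})=\lambda(D\mid\cG)\,q$. This determines $q$ on $D$, which gives (b).

\medskip
It remains to turn these data into games.

\begin{proof}[Preference games]
Take $\Phi=\Psi$. By (a), (b) and \eqref{eq:support}, $P_\cS$ is a continuous bijection from $\cR^\cH_\Psi$ onto $\Sigma_\Psi$, hence a homeomorphism. Apply Theorem~\ref{the:sets}(ii), with $\cH$ in place of both $\cS$ and $\cF$, to obtain a game whose only equilibrium summary is $\rho_0$. Transfer its preferences to $\Sigma_\Psi$ by the homeomorphism. A pure equilibrium $f$ of the resulting game would satisfy $P_\cH\delta_f=\rho_0$, contradicting (c).
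\end{proof}

\begin{proof}[Payoff games]
Take $\Phi\equiv A$. Choose a countable algebra generating $\cS_0$ whose members have the form $\alpha^{-1}(E')$. Let $(c_j)$ list the test functions built from its members, and put
\[
u(t,a,\mu):=\sum_{j\ge1}2^{-j}c_j(t,a)\,\ip{c_j}{\rho_0-\mu}-d\bigl(a,\Psi(t)\bigr).
\]
Each $\ip{c_j}{\mu}$ is the integral of some $\one_{E'}h_k$ against the joint distribution of traits and actions. The formula therefore defines a bounded continuous function on $A\times\mathcal M(S\times A)$ for each $t$, with the topology of \cite{Otsuka}. The partial sums take finitely many values as functions of $t$ and converge uniformly. The last term is an $\cF$-measurable map into the separable space $C(A)$. So $u$ is a strongly measurable game in the sense of \cite{Otsuka}.

Suppose that $f$ is a pure equilibrium, with summary $\mu$. Then $\ip{c_j}{\mu}=\ip{c_j}{\delta_f}$, and so
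\[
0\ge\ip{u(\cdot,\cdot,\mu)}{\rho_0-\delta_f}
=\sum_{j\ge1}2^{-j}\ip{c_j}{\rho_0-\delta_f}^2+\int_Td\bigl(f(t),\Psi(t)\bigr)\,d\lambda .
\]
Hence $f$ is a selection of $\Psi$ and $P_{\cS_0}\delta_f=P_{\cS_0}\rho_0$. By \eqref{eq:support}, $P_\cH\delta_f\in\cR^\cH_\Psi$. By (b), it equals $\rho_0$, contradicting (c).
\end{proof}

\subsection{Proof of Theorem~\ref{the:Schmeidler}}\label{sec:proof-Schmeidler}

Here summaries and profiles coincide.

\begin{proof}[Proof of (ii) $\Rightarrow$ (i)]
Fix a Schmeidler game. We choose profiles by transfinite recursion. Given $(\rho_\eta)_{\eta<\xi}$, let $\cG_\xi$ be the $\sigma$-algebra they generate. If possible, choose $\rho_\xi\in\cR^\cT$ such that the measurable set
\[
D_\xi:=\{t:\ B(t,\rho_\xi)\ne B(t,P_{\cG_\xi}\rho_\xi)\}
\]
is nonnull. The vector $y_\xi:=J\rho_\xi-JP_{\cG_\xi}\rho_\xi$ is nonzero, is $\cG_{\xi+1}$-measurable, and is orthogonal to $L^2(T,\cG_\xi;\ell^2)$. So the $y_\xi$ are pairwise orthogonal, and the recursion stops at some ordinal $\beta$. For every $\rho\in\cR^\cT$ we then have
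\begin{equation}\label{eq:stop}
B(t,\rho)=B(t,P_{\cG_\beta}\rho)\quad\text{for a.e. }t.
\end{equation}

The family $(D_\xi)_{\xi<\beta}$ is point-countable. Indeed, fix $t$ and apply Lemma~\ref{lem:factor} to $\rho\mapsto u(t,\cdot,\rho)\in C(A)$. This map is determined by the inner products of $J\rho$ with countably many vectors. By Bessel's inequality, all but countably many $y_\xi$ are orthogonal to all of these vectors. For such $\xi$ we have $t\notin D_\xi$.

Since countably infinite families are point-countable too, (ii) shows that every nonnull set has Maharam type greater than $\kappa:=\max\{|\beta|,\aleph_0\}$. Let $\rho$ be a mixed equilibrium, and put $\Psi=B(\cdot,\rho)$ and $\cG=\cG_\beta\vee\sigma(\Psi)$. Then $\cG$ has at most $\kappa$ generators, so $\cT$ is nowhere equivalent to $\cG$. Lemma~\ref{lem:purify} gives a selection $f$ of $\Psi$ with $P_\cG\delta_f=P_\cG\rho$. Applying \eqref{eq:stop} to $\delta_f$ and to $\rho$ gives $B(t,\delta_f)=\Psi(t)$ a.e. Hence $f$ is a pure equilibrium.
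\end{proof}

\begin{proof}[Proof of (i) $\Rightarrow$ (ii)]
Suppose that $(D_\xi)_{\xi<\kappa}$ is a point-countable family of nonnull sets, and that a nonnull set $D$ has Maharam type at most $\kappa$. Then $\kappa$ is infinite. Split $D$ into nonnull sets $D'$ and $D''$. For each $\xi$, at least one of $D_\xi\setminus D'$ and $D_\xi\setminus D''$ is nonnull, and one of these alternatives holds for $\kappa$ indices. After shrinking the sets and reindexing, we may assume that every $D_\xi$ lies in $M:=T\setminus D$. The players in $D$ will follow a ray, and those in $M$ will signal a position on it.

Fix actions $a_0\ne a_1$. Apply Lemma~\ref{lem:ray} on $D$, with normalized measure, $\sigma$-algebra $\cT^D$, $\Phi\equiv A$ and $\mu_0\equiv\frac12(\delta_{a_0}+\delta_{a_1})$. Let $\cR(D)$ be the space of profiles on $D$. Define $\zeta:\cR(D)\to[0,1)$ by $\zeta=\tau/(1+\tau)$ off $\mu_0$, and $\zeta(\mu_0)=0$.

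Choose an orthonormal basis $(e_\xi)_{\xi\in I}$ of $L^2(D;\ell^2)$ with $I\subseteq\kappa$. For $\mu\in\cR(D)$, let $\ell_\xi(\mu)$ be the inner product of $J\mu-J\mu_0$ with $e_\xi$. These functions are continuous and uniformly bounded. The set $I(\mu):=\{\xi:\ell_\xi(\mu)\ne0\}$ is countable, and it is nonempty unless $\mu=\mu_0$. Let $I_0$ be the union of the sets $I(\delta_{g_s})$ over rational $s\ge0$. By Lemma~\ref{lem:ray}(i), $\ell_\xi(\delta_{g_s})$ is continuous in $s$. Hence $I(\delta_{g_s})\subseteq I_0$ for every $s\ge0$.

For $t\in M$, the set $I_t:=I_0\cup\{\xi\in I:t\in D_\xi\}$ is countable. Choose positive weights $\varepsilon_{t,\xi}$, summable over $\xi\in I_t$, and put
\[
\varphi_t(\mu):=\sum_{\xi\in I_t}\varepsilon_{t,\xi}\,|\ell_\xi(\mu)| .
\]
Each $\varphi_t$ is continuous and vanishes at $\mu_0$. The set $M(\mu):=\{t\in M:\varphi_t(\mu)>0\}$ equals $M$ if $I(\mu)$ meets $I_0$. Otherwise it equals the countable union $\bigcup_{\xi\in I(\mu)}D_\xi$. Thus $M(\mu)$ is always measurable, and
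\begin{equation}\label{eq:monitor}
\lambda(M(\mu))>0\ \text{ for }\mu\ne\mu_0,\qquad M(\delta_{g_s})=M\ \text{ for all }s\ge0 .
\end{equation}

Take a continuous $\chi:A\to[0,1]$ with $\chi(a_0)=0$ and $\chi(a_1)=1$. For $\rho\in\cR^\cT$, write $\mu=\rho|_D$ and $z=\ip{\one_M\chi}{\rho}/\lambda(M)\in[0,1]$. Define
\[
u(t,a,\rho):=
\begin{cases}
(1-z)\,w\bigl(t,a,\tfrac{z}{1-z}\bigr), & t\in D,\ z<1,\\[2pt]
0, & t\in D,\ z=1,\\[2pt]
\varphi_t(\mu)\,\bigl(\zeta(\mu)-z\bigr)\,\chi(a), & t\in M.
\end{cases}
\]
For $t\in D$, this is continuous in $(a,\rho)$ because $w$ is bounded, and it is measurable in $t$. For $t\in M$, it is continuous because $\zeta$ is bounded and is continuous except at $\mu_0$, where $\varphi_t$ vanishes. For fixed $\rho$, all players in $M(\mu)$ have the same preferences, and the other players in $M$ are indifferent. So $u$ defines a Schmeidler game.

Suppose that $f$ is a pure equilibrium. Then $\mu=\delta_f|_D\ne\mu_0$. If $z=1$, then $\chi(f(t))=1$ for a.e.\ $t\in M$. But $\zeta(\mu)<1$, so the players in the nonnull set $M(\mu)$ strictly prefer $a_0$. Hence $z<1$.

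Put $s=z/(1-z)$. By Lemma~\ref{lem:ray}(ii), $\mu=\delta_{g_s}$. By Lemma~\ref{lem:ray}(iii), $\tau(\mu)>s$, that is, $\zeta(\mu)>z$. By \eqref{eq:monitor}, $M(\mu)=M$. So almost every player in $M$ maximizes $\chi$, and $z=1$. This contradiction shows that the game has no pure equilibrium.
\end{proof}

\end{document}
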